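\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\let\emptyset=\varnothing
\newcommand{\lral}{\mathop{\Longrightarrow}\limits}
\newcommand{\ltr}[2]{\langle #1,#2\rangle}
\newcommand{\mg}{\succeq}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Var}{\mathit{Var}}

\begin{document}
\pagestyle{plain}

\title{Lifting SLD-Derivations up to Neutral Subterms:\\
An Exact Criterion and a Finite Basis of Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Payet and Mesnard extended the lifting lemma of logic programming by means of filters, which disregard some arguments of an atom as long as these satisfy a condition. We let a filter disregard subterms at any depth, along an arbitrary set of paths. The arguments that it disregards entirely may be subject to any condition closed under substitution. For these filters, and for all definite programs and queries, we give a criterion that is necessary and sufficient for the lifting lemma. We then show that finitely many filters, computable from the program in exponential time, subsume all those for which the lemma holds. Hence the strongest lifting relation obtainable from these filters is decidable, in polynomial time when the program is fixed. Among the filters without conditions there is a strongest one, computable in polynomial time. In contrast, if conditions need only hold for some instance of the query, it is undecidable whether all arguments can be disregarded under satisfiable conditions.
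\end{abstract}

\section*{Contents}
\begin{enumerate}
\item Introduction
\item Preliminaries
\item Neutral Subterms for SLD-Derivation
\item The Strongest DN Filters
\item Examples
\item Related Works
\item Conclusion
\item Appendix 1: Proof of the Criterion
\item Appendix 2: Computing the Weakest Conditions
\end{enumerate}

\section{Introduction}

Lifting lemmas go back to Robinson's completeness proof for resolution \cite{Rob65}. In logic programming, the lemma says that an SLD-derivation of a query can be replayed, with the same clauses and selected positions, from any more general query \cite{Apt97}. It also yields a test for non-termination: a derivation that leads from an atom to a more general one can be repeated forever.

Payet and Mesnard \cite{PM02} enlarged the relation ``is more general than'' in this lemma. Their \emph{filters} select some argument positions and attach a condition to each. A query $Q'$ is \emph{$\Delta$-more general} than $Q$, for a filter $\Delta$, when its selected arguments satisfy their conditions and its other arguments are, together, more general than those of $Q$. A filter is \emph{derivation neutral} (DN) when every derivation step can be lifted along this relation. Their main result reads as follows.

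\begin{theorem}[Payet and Mesnard \cite{PM02}]\label{th-source}
If $\Delta$ is DN for a program $P$ and $Q'$ is $\Delta$-more general than $Q$, then every SLD-derivation of $P\cup\{Q\}$ can be replayed from $Q'$, through $\Delta$-more general queries. A filter whose conditions have the form ``is an instance of $u$'' is DN for $P$ if it passes four syntactic tests on the clauses of $P$.
\end{theorem}

We recall the tests in Section~\ref{sec-criterion}. Later papers give logical characterizations of neutrality for a given filter, a binary clause and atomic queries \cite{PM04,PM05,PM09}. Two limitations remain. The first is that an argument is either disregarded entirely or compared entirely.

\begin{example}\label{ex-intro}
The clause $p(g(f(x),y))\leftarrow p(g(x,h(y)))$ has the infinite derivation
\[p(g(f(x),y))\lral p(g(x,h(y)))\lral p(g(x_1,h(h(y))))\lral\cdots\]
No atom here is more general than an earlier one, because the second argument of $g$ grows. That subterm has no influence on the derivation. However, a filter can disregard it only together with the first argument of $g$, which decides whether the clause applies. \qed
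\end{example}

The second limitation is that a test for a given filter does not tell which filters exist. As conditions are arbitrary sets of terms, it is not evident that one can decide whether two queries are related by \emph{some} DN filter of a program.

We remove both limitations. Our filters may hide subterms at any depth. They may put any condition closed under substitution on the tuple of entirely hidden arguments. Neither the hidden paths nor the conditions are assumed to be regular, or even recursive. For this class we prove the following.
\begin{itemize}
\item Five conditions on each clause are necessary and sufficient for the lifting lemma, for all definite programs, queries and choices of selected atoms (Theorem~\ref{th-lifting}).
\item Among the DN filters without conditions there is a strongest one, computable in polynomial time (Theorem~\ref{th-uncond}).
\item Every DN filter is subsumed by a member of a finite family, computable in exponential time. Each member consists of a finite automaton and at most one pattern per relation symbol. So the union of the relations given by all DN filters is a decidable relation for which the lifting lemma holds. This is our main result (Theorem~\ref{th-main}).
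\item If a query is only required to have an instance that satisfies the conditions, then it is undecidable whether all arguments can be hidden under non-empty conditions (Theorem~\ref{th-weak}).
\end{itemize}
Conditions that are merely closed under renaming add nothing, provided that some relation symbol with a non-empty condition has an argument that is not hidden (Proposition~\ref{prop-closure}).

Section~\ref{sec-prelim} fixes the notation. Section~\ref{sec-neutral} defines the filters and states the criterion, and Section~\ref{sec-strongest} constructs the strongest DN filters. Section~\ref{sec-examples} gives examples and Section~\ref{sec-related} reviews earlier work. The longer proofs are in two appendices.

\section{Preliminaries}\label{sec-prelim}

Our terminology is that of \cite{Apt97}. The language has infinitely many constants and a finite set $\Pi$ of relation symbols. Constants count as function symbols. A program is a finite set of definite clauses, and its size includes $\Pi$ and the arities. A query is a finite sequence of atoms. We write $Q\lral_c Q_1$ for an SLD-derivation step whose input clause is a variant of $c$. The existence of the step, and $Q_1$ up to renaming, depend only on $Q$, $c$ and the selected position. An SLD-derivation is a maximal sequence of steps that is standardized apart.

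A \emph{letter} is a pair $\ltr{f}{i}$, where $f$ is a function or relation symbol and $1\le i\le arity(f)$. A \emph{term path} is a possibly empty word of letters whose symbols are function symbols. An \emph{atom path} is a letter $\ltr{p}{i}$ with $p\in\Pi$, followed by a term path; we also call it a \emph{$p$-path}. The empty word is a \emph{position} of every term, and $\ltr{f}{i}w$ is a position of the term or atom $f(t_1,\dots,t_n)$ when $w$ is a position of $t_i$. The subterm of $e$ at position $w$ is $e|w$. Its root, a function symbol or a variable, is the \emph{label} of $e$ at $w$.

Given a program $P$, our finite automata read all the letters of function symbols foreign to $P$ as a single letter. We use two classical results.
\begin{description}
\item[Prefix rewriting.] Take finitely many rules $v'\to v$ on words, each of which rewrites $v'w$ to $vw$ for every $w$. The set of words reachable from a regular set is regular. A nondeterministic automaton for it is computable in polynomial time from the rules and a nondeterministic automaton for the initial set \cite{Buchi64,Caucal92,BEM97}.
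\item[Unification.] For terms represented as directed acyclic graphs (dags), one can test unifiability and compute an mgu, as a dag, in polynomial time \cite{PW78}. We take mgu's to be idempotent and to use only variables of the terms being unified.
\end{description}

\section{Neutral Subterms for SLD-Derivation}\label{sec-neutral}

\subsection{Filters}

A \emph{set of positions} $\tau$ assigns to each $p\in\Pi$ a subset $\tau(p)$ of $\{1,\dots,arity(p)\}$. For an atom $A$ with symbol $p$, let $A_\tau$ be $A$ with the arguments outside $\tau(p)$ deleted. The remaining arguments keep their indices. We call $A_\tau$ a \emph{$\tau$-atom}.

\begin{definition}[Filter]\label{def-filter}
A \emph{filter} is a pair $\Delta=(R,C)$ with the following components.
\begin{itemize}
\item $R$ is a set of atom paths closed under non-empty prefixes. Its elements are the \emph{visible} paths. The $i$-th argument of $p$ is \emph{visible} if $\ltr{p}{i}\in R$ and \emph{hidden} otherwise. Let $\tau$ be the set of positions of the hidden arguments.
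\item $C$ is a set of $\tau$-atoms closed under substitution. Its elements with symbol $p$ form the \emph{condition} $C_p$.
\end{itemize}
An atom $A$ \emph{satisfies} $\Delta$ if its \emph{hidden part} $A_\tau$ is in $C$. A query satisfies $\Delta$ if all its atoms do.
\end{definition}

A visible argument may contain paths that are not visible, and no condition bears on the subterms found there. A filter is \emph{unconditional} if $C$ contains every $\tau$-atom. It is an \emph{argument filter} if all paths into visible arguments are visible. The filters of \cite{PM02} whose term-conditions are closed under substitution are the argument filters in which each $C_p$ is a Cartesian product.

\begin{definition}[$\Delta$-More General]
We write $A\equiv_R B$ if the atoms $A$ and $B$ have the same relation symbol, and the same label at every path of $R$ that is a position of both. This extends atom by atom to queries of equal length. A query $Q'$ is \emph{$\Delta$-more general} than $Q$, written $Q'\mg_\Delta Q$, if $Q'$ satisfies $\Delta$ and $Q'\eta\equiv_R Q$ for some substitution $\eta$.
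\end{definition}

For the filters of \cite{PM02} just described, this is the relation of Theorem~\ref{th-source}.

\begin{lemma}\label{lem-basic}
If $A\equiv_R B$, then $A$ and $B$ have the same positions in $R$, and $A\theta\equiv_R B\theta$ for every substitution $\theta$.
\end{lemma}
\begin{proof}
The first claim follows by induction on the length of the position, as $R$ is closed under non-empty prefixes. For the second, let $w\in R$ be a position of $A\theta$ and $B\theta$. Either $A$ has a function symbol at $w$, or it has a variable at a prefix of $w$. In both cases $B$ has the same label at the same place, so $A\theta$ and $B\theta$ agree at $w$. \qed
\end{proof}

In particular, $Q'\mg_\Delta Q$ is unaffected by renaming either query.

\begin{proposition}\label{prop-match}
Given an automaton for $R$ and queries $Q'$ and $Q$, one can decide in polynomial time whether $Q'\eta\equiv_R Q$ for some $\eta$.
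\end{proposition}
\begin{proof}
We may assume that $Q'=A'_1,\dots,A'_n$ and $Q=A_1,\dots,A_n$ have the same relation symbols in the same order. Suppose that $A'_k$ has the variable $x$ at $v$, and that $vw\in R$ is a position of $A_k$. We then say that the label of $A_k$ at $vw$ is \emph{prescribed} for $(x,w)$. By Lemma~\ref{lem-basic}, two properties are necessary:
\begin{itemize}
\item if $A'_k$ has a function symbol at a visible position, then $A_k$ has it there too;
\item at most one label is prescribed for each pair $(x,w)$.
\end{itemize}
They are also sufficient. Build $x\eta$ from the root downwards, putting at each position $w$ the label prescribed for $(x,w)$, or a constant if there is none. The term is finite because there are finitely many prescriptions, and $Q'\eta\equiv_R Q$ by construction. Both properties can be tested in polynomial time. \qed
\end{proof}

\subsection{Derivation Neutral Filters: An Exact Criterion}\label{sec-criterion}

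The next definition is that of \cite{PM02}, applied to our filters.

\begin{definition}[$\Delta$-Lift, Derivation Neutral]\label{def-dn}
Let $\xi$ be a sequence of steps $Q_0\lral Q_1\lral\cdots$. A \emph{$\Delta$-lift} of $\xi$ is a sequence $Q'_0\lral Q'_1\lral\cdots$, at least as long, which uses the same clauses and selected positions as $\xi$, with $Q'_i\mg_\Delta Q_i$ for every $Q_i$ of $\xi$.

The filter $\Delta$ is \emph{DN} for a clause $c$ if every step $Q\lral_c Q_1$ has a $\Delta$-lift from each $Q'\mg_\Delta Q$. It is DN for a program if it is DN for all its clauses.
\end{definition}

\begin{definition}[Fitting a Clause]\label{def-fit}
Let $\Delta=(R,C)$ have hidden arguments $\tau$. Let $c$ be the clause $H\leftarrow B_1,\dots,B_m$, where $H$ has symbol $p$. Then $\Delta$ \emph{fits} $c$ if either $C_p=\emptyset$ or all of the following hold.
\begin{description}
\item[(N1)] Every position of $H$ that lies in a visible argument and is labelled by a function symbol is in $R$.
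\item[(N2)] If a variable occurs at distinct positions $v$ and $v'$ of $H$, not both in hidden arguments, then $vw$ and $v'w$ are in $R$ for every term path $w$.
\item[(N3)] If a variable occurs at $v$ in $H$ and at $v'$ in some $B_k$, then $v'w\in R$ implies $vw\in R$, for every term path $w$.
\item[(N4)] Every element of $C_p$ is an instance of $H_\tau$.
\item[(N5)] For every substitution $\rho$, if $H\rho$ satisfies $\Delta$, then so does each $B_k\rho$.
\end{description}
\end{definition}

A head tests for function symbols and for equalities. By (N1) and (N2), its tests on visible arguments read only visible paths. By (N4), its tests on hidden arguments always succeed. Conditions (N3) and (N5) make this situation persist in the body.

\begin{theorem}[Exact $\Delta$-Lifting]\label{th-lifting}
For a program $P$ and a filter $\Delta$, the following are equivalent.
\begin{enumerate}
\item Whenever $Q'\mg_\Delta Q$, every SLD-derivation of $P\cup\{Q\}$ has a $\Delta$-lift that is an SLD-derivation of $P\cup\{Q'\}$.
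\item $\Delta$ is DN for $P$.
\item $\Delta$ fits every clause of $P$.
\end{enumerate}
\end{theorem}
\begin{proof}
Every step begins some SLD-derivation, so 1 implies 2. For the converse, lift the steps one after the other, using fresh input clauses. If the resulting sequence is not maximal, extend it. The equivalence of 2 and 3 is proved in Appendix~1. \qed
\end{proof}

This contains Theorem~\ref{th-source}. Its four tests ask that a hidden argument of the head share no variable with the other arguments of the head, that it share none with the visible arguments of the body, that it be more general than its associated term, and that each hidden argument of the body be an instance of its associated term. Together they imply (N2)--(N5), while (N1) always holds for an argument filter.

Closure under substitution is a mild restriction. Define a \emph{prefilter} like a filter, except that $C$ need only be closed under renaming. The definitions of $\mg_\Delta$ and DN apply unchanged.

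\begin{proposition}\label{prop-closure}
Let $(R,C)$ be a prefilter that is DN for $P$, and suppose that some $q\in\Pi$ with $C_q\ne\emptyset$ has a visible argument. Let $\overline C$ be the set of instances of elements of $C$. Then the filter $(R,\overline C)$ is DN for $P$.
\end{proposition}
\begin{proof}
See Appendix~1. \qed
\end{proof}

The hypothesis on $q$ is needed. Let $\Pi=\{p\}$ and $R=\emptyset$, and let $C$ consist of the atoms $p(t)$ where $t$ is a variable or has root $f$. This prefilter is DN for $p(f(x))\leftarrow p(y)$, but $\overline C$ violates (N4).

\subsection{A Model Theoretic Consequence}

The least term model $\mathcal M(P)$ is the least set of atoms that contains the head of an instance of a clause of $P$ whenever it contains the body.

\begin{corollary}
Let $\Delta=(R,C)$ be DN for $P$. If $A\in\mathcal M(P)$, $G$ satisfies $\Delta$ and $G\equiv_R A$, then $G\in\mathcal M(P)$.
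\end{corollary}
\begin{proof}
We use induction on the construction of $\mathcal M(P)$. Let $A=H\theta$ be obtained from the clause $H\leftarrow\B$. By Lemma~\ref{lem-transfer} of Appendix~1, $G=H\rho$ for some $\rho$ with $\B\rho\equiv_R\B\theta$. By (N5), $\B\rho$ satisfies $\Delta$. So its atoms are in $\mathcal M(P)$ by induction, and hence so is $G$. \qed
\end{proof}

\section{The Strongest DN Filters}\label{sec-strongest}

We fix a program $P$ of size $n$. For a set $S$ of atom paths, let $cl(S)$ be the least superset of $S$ that is closed under non-empty prefixes and satisfies (N3), in the role of $R$, for all clauses of $P$.

\begin{lemma}\label{lem-cl}
An automaton for $cl(S)$ is computable in polynomial time from $P$ and an automaton for $S$.
\end{lemma}
\begin{proof}
Start from the non-empty prefixes of the paths of $S$, each followed by an end marker $\$$. For each variable occurring at $v$ in the head and at $v'$ in a body atom of a clause, take the prefix rewriting rule $v'\to v$, and the rules $v'\$\to v_1\$$ for all non-empty prefixes $v_1$ of $v$. Every reachable path is in $cl(S)$, and the set of reachable paths satisfies (N3).

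It remains to see that the non-empty prefixes of a reachable path are reachable. We use induction on the number of rewriting steps. Suppose that $vw$ is obtained from $v'w$. A prefix $vw_1$ of $vw$ is obtained from $v'w_1$, and a prefix of $v$ is obtained from $v'$. Both $v'w_1$ and $v'$ are reachable by induction. If $v_1$ is obtained from $v'$ by a rule of the second kind, then so are its non-empty prefixes. \qed
\end{proof}

\subsection{Unconditional Filters}

Let $S_0$ consist of the positions of function symbols in the heads of $P$, and of all extensions $vw$ of the positions $v$ of variables that are repeated in a head.

\begin{theorem}\label{th-uncond}
The unconditional filter with visible paths $R$ is DN for $P$ if and only if $S_0\subseteq R=cl(R)$. So there is a least such $R$, namely $cl(S_0)$. It is regular, and an automaton for it is computable in polynomial time.
\end{theorem}
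\begin{proof}
For an unconditional filter, (N5) is trivial and (N4) says that the hidden arguments of a head are distinct variables. So (N1), (N2) and (N4) hold for all clauses exactly when $S_0\subseteq R$. Now apply Theorem~\ref{th-lifting} and Lemma~\ref{lem-cl}. \qed
\end{proof}

\subsection{Arbitrary Filters}

\begin{definition}[Canonical Filter]\label{def-canon}
Let $\tau$ be a set of positions. Let $S^\tau$ consist of the letters $\ltr{p}{i}$ with $i\notin\tau(p)$, and of the paths that (N1) and (N2) require for the clauses of $P$ when the hidden arguments are $\tau$. Put $W^\tau:=cl(S^\tau)$. Call $p$ \emph{blocked} if $\ltr{p}{i}\in W^\tau$ for some $i\in\tau(p)$.

The \emph{canonical filter} $\Delta^\tau:=(R^\tau,C^\tau)$ is defined as follows.
\begin{itemize}
\item $R^\tau$ is the set of paths of $W^\tau$ whose first letter $\ltr{p}{i}$ has $i\notin\tau(p)$.
\item $C^\tau$ is the greatest set of $\tau$-atoms that is closed under substitution, contains no atom with a blocked symbol, and satisfies (N4) and (N5) for all clauses of $P$.
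\end{itemize}
\end{definition}

The set $C^\tau$ exists because its defining properties are preserved by unions. The hidden arguments of $\Delta^\tau$ are exactly $\tau$.

\begin{proposition}\label{prop-dominate}
The filter $\Delta^\tau$ is DN for $P$. If $\Delta$ is DN for $P$ and has hidden arguments $\tau$, then $Q'\mg_\Delta Q$ implies $Q'\mg_{\Delta^\tau}Q$.
\end{proposition}
\begin{proof}
Consider a clause with head symbol $p$, where $C^\tau_p\neq\emptyset$. Then $p$ is not blocked, so $R^\tau$ and $W^\tau$ have the same $p$-paths. This gives (N1) and (N2), and also (N3) because $R^\tau\subseteq W^\tau$. Conditions (N4) and (N5) hold by definition. So $\Delta^\tau$ is DN by Theorem~\ref{th-lifting}.

Now let $\Delta=(R,C)$ be DN with hidden arguments $\tau$. It fits every clause. Let $R^+$ be $R$ together with all $p$-paths such that $C_p=\emptyset$. This set contains $S^\tau$ and is closed under non-empty prefixes. We check (N3) for $R^+$ and a clause with head symbol $p$. If $C_p=\emptyset$, it is trivial. Otherwise (N4) and (N5) give $C_q\ne\emptyset$ for every symbol $q$ of the body, so it follows from (N3) for $R$. Hence $W^\tau\subseteq R^+$.

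Consequently, if $C_p\ne\emptyset$, then $p$ is not blocked and every $p$-path of $R^\tau$ is in $R$. As (N4) and (N5) are vacuous when $C_p=\emptyset$, we also get $C\subseteq C^\tau$. Finally, if $Q'\mg_\Delta Q$, then $C_p\neq\emptyset$ for every symbol $p$ of $Q'$, so the same $\eta$ shows that $Q'\mg_{\Delta^\tau}Q$. \qed
\end{proof}

The definition of $C^\tau$ is not effective. Membership demands that the hidden part match along every sequence of clauses, and the corresponding chain of weakest preconditions need not stabilize. For instance, $p(f(x))\leftarrow p(x)$ demands an instance of $p(f^k(x))$ for every $k$. We deal with this in two stages. Prefix rewriting first determines all the function symbols that are demanded directly, and detects whether there are infinitely many. Once they are in place, the clauses only build terms. The remaining demands are then equations over a fixed finite set of variables, and these do stabilize.

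\begin{proposition}\label{prop-compute}
Each $C^\tau_p$ is either empty or the set of instances of a single $\tau$-atom. One can determine which case holds, and compute that $\tau$-atom as a dag, in time $2^{n^{O(1)}}$.
\end{proposition}
\begin{proof}
See Appendix~2. \qed
\end{proof}

Write $Q'\mg_P Q$ if $Q'\mg_\Delta Q$ for some filter $\Delta$ that is DN for $P$. Here $\Delta$ ranges over all the filters of Definition~\ref{def-filter}.

\begin{theorem}[Finite Basis]\label{th-main}
Let $P$ be a program of size $n$.
\begin{enumerate}
\item If $Q'\mg_P Q$, then every SLD-derivation $Q=Q_0\lral Q_1\lral\cdots$ of $P\cup\{Q\}$ is replayed, with the same clauses and selected positions, by a prefix of an SLD-derivation $Q'=Q'_0\lral Q'_1\lral\cdots$ such that $Q'_i\mg_P Q_i$ for each $Q_i$.
\item $Q'\mg_P Q$ if and only if $Q'\mg_{\Delta^\tau}Q$ for some set of positions $\tau$.
\item The at most $2^n$ filters $\Delta^\tau$ are computable in time $2^{n^{O(1)}}$. Each is given by a finite automaton and at most one $\tau$-atom per relation symbol.
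\item Whether $Q'\mg_P Q$ is decidable in time $2^{n^{O(1)}}(|Q|+|Q'|)^{O(1)}$, where $|Q|$ is the size of $Q$.
\end{enumerate}
\end{theorem}
\begin{proof}
Item 1 follows from Theorem~\ref{th-lifting} and item 2 from Proposition~\ref{prop-dominate}. Item 3 follows from Lemma~\ref{lem-cl} and Proposition~\ref{prop-compute}. For item 4, try each $\tau$: match the hidden parts of the atoms of $Q'$ against the computed $\tau$-atoms, then apply Proposition~\ref{prop-match} to $R^\tau$. \qed
\end{proof}

Exponential cost cannot be avoided in item 3, for two reasons.
\begin{itemize}
\item Let $P$ be the single fact $p(a,\dots,a)$ of arity $k$. Given $\tau$, let $A'$ have $a$ in the positions $\tau(p)$ and distinct variables elsewhere. Then $A'\mg_{\Delta^\tau}p(b,\dots,b)$. Any DN filter that relates these atoms must hide the arguments $\tau(p)$, and by (N4) no others. So $\mg_P$ is not a union of fewer than $2^k$ relations $\mg_\Delta$ with $\Delta$ DN.
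\item Let $P$ consist of the fact $q_0(x)$ and the clauses $q_{j+1}(f(x,y))\leftarrow q_j(x),q_j(y)$ for $j<k$. When all arguments are hidden, the canonical condition for $q_k$ is generated by a complete binary tree with $2^k$ distinct variables.
\end{itemize}

\subsection{Weakly DN Filters}

A natural further relaxation allows the query to be instantiated before its conditions are tested. Say that $Q'$ is \emph{weakly $\Delta$-more general} than $Q$ if $Q'\lambda\mg_\Delta Q$ for some $\lambda$. Say that $\Delta$ is \emph{weakly DN} if Definition~\ref{def-dn} holds with this relation. The problem below is decidable for DN filters, by Propositions~\ref{prop-dominate} and~\ref{prop-compute}.

\begin{theorem}\label{th-weak}
Suppose that the language has a binary function symbol. It is undecidable whether a given program has a weakly DN filter that hides every argument and whose conditions are all non-empty.
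\end{theorem}
\begin{proof}
We reduce from semi-unification. An instance is a finite list of pairs $(s_k,t_k)$ of terms, built from the binary symbol and a tuple $\bar x$ of variables. Write $s[\bar u]$ for $s$ with $\bar u$ substituted for $\bar x$. A solution is a tuple $\bar u$ such that $t_k[\bar u]$ is an instance of $s_k[\bar u]$ for each $k$. Solvability is undecidable \cite{KTU93}. Allowing other function symbols in $\bar u$ changes nothing, since the subterms rooted by them can all be replaced by one new variable.

Let $\Pi=\{e,p\}$, let $\bar z$ be a tuple of new variables, and take the clauses
\[e(y,y)\leftarrow\qquad\text{and}\qquad
p(\bar x)\leftarrow e(t_k,s_k[\bar z]),\,p(\bar z)\quad\text{for each }k.\]
With $R=\emptyset$, a query is weakly $\Delta$-more general than another exactly when they have the same sequence of relation symbols and the first has an instance that satisfies $\Delta$.

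Suppose that $t_k[\bar u]=s_k[\bar u]\rho_k$ for each $k$. Let $C$ consist of the instances of $p(\bar u)$ and of $e(y,y)$. For each atom of $C$ and each clause for its symbol, some instance of the clause has that atom as head and has its body in $C$. Indeed, for $p(\bar u\delta)$ and the $k$-th clause, replace $\bar z$ by $\bar u\rho_k\delta$. So, if a query has an instance within $C$, it has a resolvent with each clause for the selected symbol, and this resolvent has an instance within $C$. Hence $(\emptyset,C)$ is weakly DN.

Conversely, let $(\emptyset,C)$ be weakly DN with non-empty conditions. Every head resolves with its own clause. So every ground atom of $C$ resolves with each clause for its symbol, and the resolvent has a ground instance within $C$. In particular, the ground atoms of $C_e$ have equal arguments. Let $T$ be the non-empty set of ground tuples $\bar a$ with $p(\bar a)\in C$. For each $\bar a\in T$ and each $k$, we obtain $\bar b\in T$ with $t_k[\bar a]=s_k[\bar b]$.

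Recall the least general generalization (lgg) of a family of terms \cite{Plotkin70}, here indexed by $T$. If all members have the same root, one keeps it and continues with the families of arguments. Otherwise one returns a variable reserved for that family. The recursion is bounded by the depth of any one member, so $T$ may be infinite. Let $\bar u$ be the lgg of the tuples of $T$. By construction, $t_k[\bar u]$ is the lgg of the terms $t_k[\bar a]$ for $\bar a\in T$. Each of these equals some $s_k[\bar b]$ and so is an instance of $s_k[\bar u]$. Therefore $t_k[\bar u]$ is an instance of $s_k[\bar u]$. \qed
\end{proof}

\section{Examples}\label{sec-examples}

A \emph{left} derivation always selects the leftmost atom. The loop test of \cite{PM02} carries over, and by Theorem~\ref{th-main} no filter has to be supplied for it.

\begin{corollary}\label{cor-loop}
Suppose that a non-empty sequence of left derivation steps with clauses of $P$ leads from an atom $A$ to a query whose first atom $B$ satisfies $B\mg_P A$. Then $P\cup\{A\}$ has an infinite left derivation.
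\end{corollary}
\begin{proof}
Lifting the sequence gives one from $B$ to a query whose first atom $B'$ satisfies $B'\mg_P B$. This can be repeated indefinitely. Each sequence can still be carried out when atoms are appended on the right, so the sequences can be concatenated. \qed
\end{proof}

\begin{example}[Example~\ref{ex-intro} continued]
For $p(g(f(x),y))\leftarrow p(g(x,h(y)))$, Theorem~\ref{th-uncond} gives the visible paths $\ltr{p}{1}$ and $\ltr{p}{1}\ltr{g}{1}\ltr{f}{1}^k$ for $k\ge0$. The body is $\Delta$-more general than the head, with $\eta=\{x/f(x)\}$. So Corollary~\ref{cor-loop} detects the loop.

No DN argument filter does so. If the argument of $p$ is visible, we are back to ordinary generality. If it is hidden, then (N4) and (N5) force each element of $C_p$ to be an instance of $p(g(f^k(x),y))$ for all $k$, so $C_p=\emptyset$. \qed
\end{example}

\begin{example}
This program passes repeatedly over a list of records.
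\begin{verbatim}
    walk([r(X,Y)|L],M) :- walk(L,[r(X,s(Y))|M]).
    walk([],M) :- walk(M,[]).
\end{verbatim}
A DN filter with a non-empty condition cannot hide the first argument, by (N4). It then cannot hide the second, by (N3). So argument filters give nothing beyond the classical lifting lemma.

Write $\mathit{hd}$ and $\mathit{tl}$ for the two letters of the list constructor. Then $cl(S_0)$ consists of the paths $\ltr{\mathit{walk}}{i}\mathit{tl}^k$ and $\ltr{\mathit{walk}}{i}\mathit{tl}^k\mathit{hd}$ for $i=1,2$ and $k\ge0$. Thus the fields of all records are neutral, however deep they lie in the lists. Two steps lead from \verb+walk([r(a,0)],[])+ to \verb+walk([r(a,s(0))],[])+, and Corollary~\ref{cor-loop} applies. \qed
\end{example}

\begin{example}
Take the clauses
\[p(f(x),y)\leftarrow p(y,f(x))\qquad\text{and}\qquad p(x,x)\leftarrow p(f(x),f(x)),\]
and hide both arguments. The first stage of Appendix~2 produces $p(f(x_1),f(x_2))$, and the second identifies $x_1$ with $x_2$. So $C^\tau$ is the set of instances of $p(f(x),f(x))$, and $p(f(t),f(t))\mg_P p(s_1,s_2)$ for all terms $t$, $s_1$, $s_2$. The syntactic tests of \cite{PM02,PM05,PM06} reject this filter, because the body $p(y,f(x))$ does not itself satisfy the condition. \qed
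\end{example}

\begin{example}\label{ex-limit}
The relation $\mg_P$ does not contain every pair of queries for which replay is possible. Let $P$ consist of $p(a,y)\leftarrow p(a,f(y))$ and the fact $p(b,b)$. The derivation of $p(a,a)$ can be replayed from $p(a,f(a))$. A filter relating these atoms must hide the second argument. If it is DN, then (N4) allows only $b$ there. So $p(a,f(a))\mg_P p(a,a)$ fails. Here the neutrality of one argument depends on the value of another. \qed
\end{example}

\section{Related Works}\label{sec-related}

Filters, $\Delta$-lifts, derivation neutrality, and their use for loops and term models are due to Payet and Mesnard \cite{PM02}. In \cite{PM06} they apply them to binary unfoldings, with an algorithm that computes a filter passing their syntactic tests. In \cite{PM04} they show that their test for unconditional argument filters is complete, for binary clauses.

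The closest results are in \cite{PM05,PM09}, which treat binary constraint clauses and atomic queries. Joint conditions on the hidden arguments appear there, each described by one constrained atom. Three of the four syntactic conditions of \cite{PM05} are our (N2)--(N4) for argument filters, and that paper derives them, over finite trees, from a logical form of neutrality. Its fourth condition asks that the body itself satisfy the filter, which is stronger than (N5). Its logical form may choose values for the local variables of a clause, as weak neutrality does. In \cite{PM09}, the definition of DN is strengthened so that every resolvent must satisfy the filter, and this notion is characterized by two first-order formulas over suitable domains. These papers cover constraint domains that we do not consider. Their filters always hide whole arguments. What we add is the exact criterion at arbitrary depth, the finite basis for whole programs and arbitrary substitution-closed conditions, and Theorem~\ref{th-weak}.

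More recent non-termination criteria rely on recurrent pairs \cite{Payet24} or patterns \cite{Payet25}. They detect infinite derivations that are not loops, and we do not claim to subsume them. They certify particular derivations, whereas a lifting lemma transfers all the derivations of a query.

The ideas behind our algorithms have precedents in program analysis. Redundant arguments are removed from logic programs in \cite{LS96} and from rewrite systems in \cite{AEL07}. Describing the needed parts of recursive data by regular grammars is known from slicing and dead code elimination for functional programs \cite{RT96,LS03}, and $cl(S_0)$ is an analogue of these liveness patterns. The second stage of Appendix~2 adapts the backward propagation of Herbrand equalities of M\"uller-Olm, R\"uthing and Seidl \cite{MRS05}, including its termination argument. Their assignments only build terms, while clause heads also take terms apart. Our first stage reduces the latter situation to the former.

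\section{Conclusion}

For filters that hide arbitrary paths and put substitution-closed conditions on entirely hidden arguments, we have determined exactly when the lifting lemma holds. All such DN filters of a program are subsumed by finitely many computable ones, so together they give one decidable lifting relation.

We have not determined the exact complexity of deciding $\mg_P$: our exponential lower bounds concern the size of the basis. It also remains to be seen whether decidability survives when conditions may bear on hidden subterms inside visible arguments, or when neutrality may depend on the context in some restricted way, as in Example~\ref{ex-limit}.

\section{Appendix 1: Proof of the Criterion}

We complete the proof of Theorem~\ref{th-lifting} and prove Proposition~\ref{prop-closure}. Throughout, $c$ is a clause $H\leftarrow\B$, where $H$ has symbol $p$ and $\B=B_1,\dots,B_m$. The hidden arguments of $\Delta=(R,C)$ are $\tau$.

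\subsection{Sufficiency}

\begin{lemma}[Transfer]\label{lem-transfer}
Suppose that the filter $\Delta$ fits $c$, that the atom $G$ satisfies $\Delta$, and that $G\equiv_R H\theta$. Then there is a substitution $\rho$ such that $H\rho=G$ and $\B\rho\equiv_R\B\theta$.
\end{lemma}
\begin{proof}
As $G_\tau\in C_p$, conditions (N1)--(N5) hold. By (N2), no variable occurs both in a hidden and in a visible argument of $H$. So we may define $\rho$ separately on three sets of variables.
\begin{itemize}
\item On $\Var(H_\tau)$, choose $\rho$ with $H_\tau\rho=G_\tau$, using (N4).
\item By (N1) and Lemma~\ref{lem-basic}, $G$ has the function symbols of $H$ at the same positions in the visible arguments. So, if a variable $x$ occurs at $v$ in a visible argument of $H$, then $v$ is a position of $G$. Put $x\rho:=G|v$. This does not depend on $v$. Indeed, if $x$ is repeated, then all extensions of $v$ are visible by (N2), whence $G|v=(H\theta)|v=x\theta$.
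\item If $x$ occurs in $\B$ but not in $H$, put $x\rho:=x\theta$.
\end{itemize}
Then $H\rho=G$. Consider a visible position common to $B_k\rho$ and $B_k\theta$. If $B_k$ has a function symbol there, the labels agree. Otherwise the position is $v'w$, where $B_k$ has a variable $x$ at $v'$. If $x$ is not in $H$, then $x\rho=x\theta$. If $x$ occurs at $v$ in $H$, then $vw\in R$ by (N3). As $H\rho\equiv_R H\theta$, the terms $x\rho$ and $x\theta$ have the same label at $w$. \qed
\end{proof}

Suppose that $\Delta$ fits $c$. We show that it is DN for $c$. Consider a step
\[Q=\mathbf L,A,\mathbf M\ \lral_c\ Q_1=(\mathbf L,\B,\mathbf M)\theta\]
with selected atom $A$. Let $Q'=\mathbf L',A',\mathbf M'$ satisfy $\Delta$, with $Q'\eta\equiv_R Q$ and $A'$ in the position of $A$. Fitting is invariant under renaming the clause. So we may assume that $c$ is the input clause and shares no variable with $Q$ or $Q'$.

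The atom $G:=A'\eta\theta$ satisfies $\Delta$, and $G\equiv_R A\theta=H\theta$ by Lemma~\ref{lem-basic}. Let $\rho$ be given by Lemma~\ref{lem-transfer}. Let $\mu$ agree with $\eta\theta$ on $\Var(Q')$ and with $\rho$ on $\Var(c)$. Then $\mu$ unifies $A'$ and $H$, so $\mu=\theta'\delta$ for an mgu $\theta'$ and some $\delta$. The resolvent $Q'_1:=(\mathbf L',\B,\mathbf M')\theta'$ has
\[Q'_1\delta=(\mathbf L'\eta\theta,\ \B\rho,\ \mathbf M'\eta\theta)\equiv_R Q_1 .\]
The atoms of $Q'\theta'$ satisfy $\Delta$, since $C$ is closed under substitution. One of them is $H\theta'$, so $\B\theta'$ satisfies $\Delta$ by (N5). Hence $Q'_1\mg_\Delta Q_1$. \qed

\subsection{Necessity}

Let $\Delta$ be DN for $c$, where $\Delta$ is either a filter or a prefilter with a symbol $q$ as in Proposition~\ref{prop-closure}. We show that $(R,\overline C)$ fits $c$. For a filter we have $\overline C=C$, so this completes Theorem~\ref{th-lifting}. For a prefilter, together with sufficiency, it gives Proposition~\ref{prop-closure}. We may assume that $C_p\neq\emptyset$.

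\begin{lemma}\label{lem-ground}
Let $\theta$ have domain $\Var(H)$, with $H\theta$ ground. Let $G$ be a ground atom with $G_\tau\in\overline C$ and $G\equiv_R H\theta$. Then there is a substitution $\rho$ such that $H\rho=G$ and $\B\rho\equiv_R\B\theta$.
\end{lemma}
\begin{proof}
Write $G_\tau=U\lambda$, where $U\in C$ has variables $y_1,\dots,y_l$ that are not in $c$, and $\lambda$ has these variables as its domain. For a filter, take $U=G_\tau$, so that $l=0$. Let $G_0$ be $G$ with hidden part $U$. For each $i\le l$, choose an atom $D_i$ with symbol $q$ that satisfies $\Delta$, has $y_i$ as a visible argument, and shares no variable with $c$. Put $\mathbf D:=D_1,\dots,D_l$.

We have $(G_0,\mathbf D)\mg_\Delta(H\theta,\mathbf D)$ and $(H\theta,\mathbf D)\lral_c(\B\theta,\mathbf D)$. As $\Delta$ is DN, there are an mgu $\theta'$ of $G_0$ and $H$ and a substitution $\eta$ with
\[(\B,\mathbf D)\theta'\eta\equiv_R(\B\theta,\mathbf D).\]
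The visible argument $y_i$ of $D_i$ shows that $y_i\theta'\eta=y_i$. Hence $H\theta'\eta=G_0\theta'\eta=G_0$. Put $\rho:=\theta'\eta\lambda$. Then $H\rho=G$, and $\B\rho\equiv_R\B\theta\lambda=\B\theta$ by Lemma~\ref{lem-basic}. \qed
\end{proof}

Below, $E[U]$ is the atom $E$ with its hidden part replaced by $U$, so that $E[U]\equiv_R E$. A constant is \emph{new} if it occurs neither in $c$ nor in any atom or term chosen before it.

\paragraph{Condition (N5).}
Suppose that $H_\tau\rho$ is an instance of $U\in C$, where $U$ is renamed apart from $c$. Let $G_0$ have hidden part $U$, and distinct fresh variables as its visible arguments. Then $H\rho$ is an instance of $G_0$, so some unifier of $G_0$ and $H$ agrees with $\rho$ on $\Var(c)$. Hence $G_0$ has a resolvent with $c$ of which $\B\rho$ is an instance. As $G_0\mg_\Delta G_0$ and $\Delta$ is DN, this resolvent satisfies $\Delta$. So $\B\rho$ satisfies $(R,\overline C)$.

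\paragraph{Condition (N4).}
Let $U\in\overline C_p$, and let $\kappa$ map its variables to distinct new constants. Take any ground instance $H\theta$ and apply Lemma~\ref{lem-ground} to $(H\theta)[U\kappa]$. It shows that $U\kappa$ is an instance of $H_\tau$. Turning the new constants back into variables, we see that $U$ is one too.

\paragraph{Conditions (N2) and (N3) for the variables of $H_\tau$.}
From now on, fix a ground $U\in\overline C_p$, and let $\gamma$ map the variables of $H$ to distinct new constants. Apply Lemma~\ref{lem-ground} to $\gamma$ and $G:=(H\gamma)[U]$. If $x\in\Var(H_\tau)$, then $x\rho$ is a subterm of $U$, so its root is not the constant $x\gamma$. Therefore $x$ does not occur in a visible argument of $H$, where $H\rho=G$ would give $x\rho=x\gamma$. Nor does it occur at a visible position of some $B_k$, because $B_k\rho\equiv_R B_k\gamma$. So (N2) and (N3) hold vacuously for $x$.

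\paragraph{Condition (N1).}
Suppose that $H$ has a function symbol at a position $v\notin R$ in a visible argument. Replace the subterm of $(H\gamma)[U]$ at $v$ by a new constant. The result $G$ has hidden part $U$, and $G\equiv_R H\gamma$. But $G$ is not an instance of $H$, contrary to Lemma~\ref{lem-ground}.

\paragraph{Conditions (N2) and (N3) for the other variables of $H$.}
Suppose that $x$ occurs at $v$ in a visible argument of $H$ and that $vw\notin R$. Let $\theta$ agree with $\gamma$, except that $x\theta$ is a ground term with a constant $a$ at position $w$. Let $G$ be $(H\theta)[U]$ with the constant at $vw$ replaced by a new constant $b$. Then $G\equiv_R H\theta$, so Lemma~\ref{lem-ground} provides $\rho$, and $x\rho=G|v$ has $b$ at $w$.

As $b$ occurs only once in $G$, the variable $x$ occurs only once in $H$. This proves (N2). If $x$ occurs at $v'$ in $B_k$, then the labels of $B_k\rho$ and $B_k\theta$ at $v'w$ are $b$ and $a$, so $v'w\notin R$. This proves (N3). \qed

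\section{Appendix 2: Computing the Weakest Conditions}

We prove Proposition~\ref{prop-compute}.

\subsection{Context}

Fix $\tau$ and write $K:=C^\tau$. For each clause $H\leftarrow B_1,\dots,B_m$ of $P$, we call $\ell:=H_\tau$ a \emph{guard}. For each $r:=(B_k)_\tau$, we call $\ell\to r$ a \emph{rule} from the symbol of $H$ to that of $B_k$. The variables of $r$ that are not in $\ell$ are the \emph{parameters} of the rule. Thus $K$ is the greatest substitution-closed set of $\tau$-atoms without blocked symbols such that:
\begin{description}
\item[(K1)] each element of $K$ is an instance of every guard with the same symbol;
\item[(K2)] for every rule $\ell\to r$ and every $\rho$, if $\ell\rho\in K$ then $r\rho\in K$.
\end{description}

\subsection{First Stage: Function Symbols}

A \emph{requirement} for $p$ is a word $w\cdot f$, where $w$ is a $p$-path and $f$ is a function symbol. A $\tau$-atom \emph{meets} it if it has position $w$, with label $f$. Let $D$ be the least set of requirements such that:
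\begin{itemize}
\item $D$ contains every requirement that is met by a guard;
\item if $\ell\to r$ is a rule, a variable occurs at $v$ in $\ell$ and at $v'$ in $r$, and $v'w\cdot f\in D$, then $vw\cdot f\in D$.
\end{itemize}
Let $D_p$ be the set of requirements for $p$ in $D$. As $D$ is generated by prefix rewriting, an automaton for $D_p$ is computable in polynomial time.

\begin{lemma}\label{lem-req}
\begin{enumerate}
\item Every element of $K_p$ meets every requirement of $D_p$.
\item If $u\ltr{g}{i}u'\cdot f\in D$ and $u$ is not empty, then $u\cdot g\in D$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the generation of $D$. For the requirements met by guards, item 1 follows from (K1) and item 2 is clear. Let $vw\cdot f$ be generated from $v'w\cdot f$ by the rule $\ell\to r$ and the variable $x$.

For item 1, an element of $K_p$ has the form $\ell\rho$ by (K1), and $r\rho\in K$ by (K2). By induction, $x\rho$ has $f$ at $w$. So $\ell\rho$ has $f$ at $vw$.

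For item 2, if $u$ is a proper prefix of $v$, then $\ell$ meets $u\cdot g$. Otherwise $u=vw_1$ for some $w_1$. By induction $v'w_1\cdot g\in D$, which generates $u\cdot g$. \qed
\end{proof}

Say that $p$ \emph{has a shape} if $D_p$ is finite and assigns at most one symbol to each path. In that case, by item 2, there is a $\tau$-atom $U_p$ without repeated variables that meets exactly the requirements of $D_p$. The $\tau$-atoms with symbol $p$ that meet all of $D_p$ are the instances of $U_p$. We put $X_p:=\Var(U_p)$ and choose these variables outside $P$.

Finiteness of $D_p$ can be tested on the automaton. The words of a finite language are shorter than the number of states of any automaton for it. So we can decide whether $p$ has a shape, and construct $U_p$, in time $2^{n^{O(1)}}$.

Let $\ell\to r$ be a rule from $p$ to $q$, where both symbols have shapes. Every position of $\ell$ is a position of $U_p$. Let $\sigma$ be the substitution that maps each variable of $\ell$ to $U_p|v$, where $v$ is its leftmost position in $\ell$. Call the rule \emph{bad} if $r\sigma$ is not an instance of $U_q$.

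The \emph{dead} symbols form the least set containing the blocked symbols, the symbols without a shape, and every $p$ with a rule that is bad or leads to a dead symbol. The other symbols are \emph{live}.

\begin{lemma}\label{lem-dead}
If $p$ is dead, then $K_p=\emptyset$.
\end{lemma}
\begin{proof}
For a blocked symbol this holds by definition. For a symbol without a shape it follows from Lemma~\ref{lem-req}. If a rule leads from $p$ to $q$ and $K_q=\emptyset$, then $K_p=\emptyset$ by (K1) and (K2).

There remains the case of a bad rule $\ell\to r$ from $p$ to $q$. Some $u\cdot f\in D_q$ is not met by $r\sigma$. Suppose that $u=v'w$, where $r$ has a variable $x$ of $\ell$ at $v'$. Then $vw\cdot f\in D_p$ for the leftmost position $v$ of $x$ in $\ell$. So $x\sigma$ has $f$ at $w$, and $r\sigma$ meets $u\cdot f$, a contradiction.

Hence no variable of $\ell$ occurs in $r$ at a prefix of $u$. It follows that $r\rho$ fails to meet $u\cdot f$ for every $\rho$ whose domain is contained in $\Var(\ell)$. An element of $K_p$ would be $\ell\rho$ for such a $\rho$, by (K1). Then (K2) would contradict Lemma~\ref{lem-req}. \qed
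\end{proof}

Every rule from a live $p$ leads to a live $q$, and we have $r\sigma=U_q\mu$ for a substitution $\mu$ on $X_q$. We call $\mu$ the \emph{assignment} of the rule. Its values are terms over $X_p$ and the parameters of the rule.

\subsection{Second Stage: Equalities}

From now on all relation symbols are live. A \emph{valuation} for $p$ is a substitution $\lambda$ with domain contained in $X_p$. A \emph{constraint} for $p$ is an equation between terms, whose variables outside $X_p$ are called its \emph{parameters}. The valuation $\lambda$ \emph{validates} the constraint if $\lambda\cup\pi$ unifies it for every substitution $\pi$ on its parameters.

The \emph{initial constraints} for $p$ are the equations $U_p|v=U_p|v'$, where $v$ and $v'$ are positions of the same variable in a guard with symbol $p$. Let $e$ be a constraint for $q$, and let $\mu$ be the assignment of a rule from $p$ to $q$. The \emph{preimage} of $e$ under this rule is the constraint $e\mu$ for $p$, where the parameters of $e$ are first renamed to fresh variables.

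Since $U_p$ has all the function symbols of the guards for $p$, the definitions give the following three facts.
\begin{description}
\item[(a)] $U_p\lambda$ is an instance of every guard with symbol $p$ if and only if $\lambda$ validates the initial constraints for $p$.
\item[(b)] In that case, for a rule $\ell\to r$ from $p$ to $q$, we have $\ell\rho=U_p\lambda$ exactly when $\rho$ agrees with $\sigma\lambda$ on $\Var(\ell)$. So the corresponding atoms $r\rho$ are the atoms $U_q\lambda_\pi$. Here $\pi$ ranges over the substitutions on the parameters of the rule, and $\lambda_\pi$ is the restriction of $\mu(\lambda\cup\pi)$ to $X_q$.
\item[(c)] A valuation $\lambda$ validates the preimage of $e$ if and only if every $\lambda_\pi$ validates $e$.
\end{description}

Let $E$ be a finite set of constraints for $p$. To \emph{freeze} $E$ is to replace its parameters by distinct new constants. Call $E$ \emph{consistent} if the frozen system has an mgu $\theta_E$ in which none of these constants occurs. The choice of the constants does not matter.

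\begin{lemma}\label{lem-freeze}
If $E$ is inconsistent, then no valuation validates all of $E$. If $E$ is consistent, then $\lambda$ validates all of $E$ if and only if $U_p\lambda$ is an instance of $U_p\theta_E$. Such a $\lambda$ validates every constraint for $p$ that $\theta_E$ unifies.
\end{lemma}
\begin{proof}
Suppose that $\lambda$ validates $E$, and freeze $E$ with constants that do not occur in $\lambda$. Then $\lambda$ unifies the frozen system. So an mgu $\theta_E$ exists and $U_p\lambda$ is an instance of $U_p\theta_E$. In particular $\theta_E$ contains none of the new constants, and $E$ is consistent.

Conversely, let $E$ be consistent and $U_p\lambda=U_p\theta_E\delta$, with the domain of $\delta$ contained in $X_p$. For any substitution $\pi$ on parameters, $\lambda\cup\pi$ agrees with $\theta_E(\delta\cup\pi)$ on $X_p$ and on the parameters. So $\lambda$ validates every constraint that $\theta_E$ unifies. These include the constraints of $E$, as one sees by turning the new constants back into parameters. \qed
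\end{proof}

The algorithm keeps a set $E_q$ for each live $q$, empty at first, and a worklist that starts with all the initial constraints. As long as the worklist is not empty, it removes a constraint $e$, say for $q$, and proceeds as follows.
\begin{itemize}
\item If $E_q$ is inconsistent, or if $\theta_{E_q}$ unifies $e$, it discards $e$.
\item Otherwise it adds $e$ to $E_q$. It then puts on the worklist the preimage of $e$ under each rule from a live symbol to $q$.
\end{itemize}

\begin{lemma}\label{lem-time}
The algorithm stops in time $2^{n^{O(1)}}$.
\end{lemma}
\begin{proof}
When $e$ is added to $E_q$, the two sides of $e\theta_{E_q}$ differ, and they still differ after freezing. An mgu of the enlarged frozen system, if there is one, is $\theta_{E_q}$ followed by an mgu of this frozen equation. The latter eliminates at least one variable. So either $E_q$ becomes inconsistent, or the number of variables of $U_q\theta_{E_q}$ decreases. Hence there are at most $N:=\sum_q(|X_q|+1)$ additions in all, and $N\le 2^{n^{O(1)}}$.

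Each addition creates at most one constraint per rule. Each constraint arises from an initial one by applying at most $N$ assignments. It therefore has a dag whose size is polynomial in $N$, $n$ and the sizes of the $U_p$. All the tests are carried out by unification and comparison of dags, in time polynomial in these quantities. \qed
\end{proof}

\subsection{Epilogue}

Consider the final sets $E_p$. Let $K'$ be the set of instances of the atoms $U_p\theta_{E_p}$, where $p$ is live and $E_p$ is consistent. By Lemma~\ref{lem-freeze}, for a live $p$ we have $U_p\lambda\in K'$ if and only if $\lambda$ validates $E_p$. We show that $K=K'$.

By Lemmas~\ref{lem-req} and~\ref{lem-dead}, every element of $K$ has the form $U_p\lambda$ with $p$ live. Each such $\lambda$ validates every constraint for $p$ that the algorithm generates. This follows by induction on the generation of the constraint: use (K1) and (a) for an initial constraint, and (K2), (b) and (c) for a preimage. Hence $K\subseteq K'$.

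Conversely, let $\lambda$ validate $E_p$. Every constraint for $p$ that was ever on the worklist was either added to $E_p$ or discarded. As $\lambda$ validates all earlier values of $E_p$, these were consistent, and Lemma~\ref{lem-freeze} shows that $\lambda$ validates the discarded constraints too. In particular $\lambda$ validates the initial constraints, so $K'$ satisfies (K1) by (a). For each rule from $p$ to $q$, it also validates the preimages of all the constraints of $E_q$. So $K'$ satisfies (K2), by (b) and (c). Finally, $K'$ is closed under substitution and contains no blocked symbol. Hence $K'\subseteq K$.

With Lemma~\ref{lem-time}, this proves Proposition~\ref{prop-compute}. \qed

\end{document}
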